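\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Can a wider network lose a minority group?\\ A square-root law for trained ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Results on random feature regression suggest that overparameterization does not harm minority groups. We prove that it can do so severely once both layers of a network are trained. We consider two groups with different linear regression functions in $d$ dimensions, and give the network the group label as an input. A ReLU network with four neurons learns both groups from about $d$ minority samples. A wide network trained to a global minimum needs about $\sqrt{nd}$, where $n$ is the \emph{total} sample size. Below this threshold it serves the two groups no better than a predictor that ignores the group label. This holds for every choice of weight decay, including minimum norm interpolation. The threshold is sharp up to $d^{o(1)}$ factors when the covariance has a spread spectrum and the noise is, for instance, Laplace or Gaussian with rare outliers. For isotropic covariates we prove the lower bound $n^{1/4}d^{3/4}$. Subsampling the majority restores the rate $d$. When the noise is small it does so even for interpolating networks, on which reweighting has no effect.
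\end{abstract}

\section{Introduction}

Larger models usually have lower average error. Whether small groups share in this gain is disputed. Sagawa et al.\ \cite{sagawa} find that overparameterization can increase worst-group error, and that discarding majority samples helps more than upweighting the minority. Pham et al.\ \cite{pham} find that larger models mostly help the worst group or leave it unchanged.

Maity, Roy, Xue, Yurochkin and Sun \cite{maity} study the question for two groups that share a covariate distribution but have different regression functions. They compute the limiting minority risk of random feature regression, and observe that it does not increase with width past the interpolation threshold. They regard identical covariates as the worst case, on the grounds that an overparameterized model that can tell the groups apart may fit each one separately.

We test this expectation for networks that learn their features, in a setting that favors it: the group label is an input, and four neurons suffice to fit both groups. We find that \emph{a wide network can miss a minority group that a narrow network learns from the same data, and no choice of weight decay repairs this}.

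The reason is an economy of scale. Fitting $n$ noisy labels costs about $\sqrt{n/d}$ in squared weight norm. Since this grows sublinearly, memorizing $n_0$ further labels costs only about $n_0/\sqrt{nd}$. Learning the minority's regression function has a cost of order one. The larger the majority, the cheaper it is to memorize the minority. Our contributions are as follows.
\begin{enumerate}
\item We show that a network of width $N\ge4$ with tuned weight decay learns the minority from about $\min\{Nd,\sqrt{nd}\}$ samples (Theorem~\ref{thm:upper}).
\item We prove a lower bound for wide networks at every level of weight decay (Theorem~\ref{thm:main}). It matches $\sqrt{nd}$ under the conditions of Corollary~\ref{cor}. For most sample sizes it applies once the parameter count exceeds $n$ by a polylogarithmic factor.
\item We show that subsampling removes the harm, and we separate it from reweighting for interpolating ReLU networks (Theorem~\ref{thm:sub}).
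\end{enumerate}

\section{Problem setup}

\subsection{Data generating process}

As in \cite{maity}, the groups differ by a concept drift. The training samples $(x_i,y_i,g_i)_{i\le n}$ are independent, with
\[
g_i\sim\mathrm{Ber}(\pi),\qquad x_i\sim \mathcal N(0,\Sigma),\qquad y_i=\beta_{g_i}^\top x_i+\varepsilon_i ,
\]
where $g_i,x_i,\varepsilon_i$ are independent. Group $0$ is the minority. Let $P_g$ be the law of $(x,y)$ in group $g$, and let $n_0=(1-\pi)n$ and $n_1=\pi n$ be the expected group sizes. All quantities may depend on $d$, except for a constant $\kappa\geq1$.

\begin{assumption}\label{a1}
(i) The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, $\|\beta_0\|,\|\beta_1\|\le\kappa$, and $\beta_1\neq0$ is an eigenvector of $\Sigma$. (ii) The noise has a positive symmetric density $\rho$, variance $\tau^2$, and $\E e^{|\varepsilon|/\kappa}\le2$. (iii) $\pi\ge1/2$, $n_0\ge8d$ and $n\le d^3$.
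\end{assumption}

Let $\delta=\beta_0-\beta_1$, and let $\delta_\perp\ne0$ be its component orthogonal to $\beta_1$. The size of the drift is measured by
\[
F^2=\delta_\perp^\top\Sigma\delta_\perp .
\]
For $\Sigma=I$ and unit vectors $\beta_0,\beta_1$, $F$ is the sine of the angle between them. We also need to quantify how far a minority sample can pass for a noisy majority sample. Put
\[
\ell(x,y)=\frac{\rho(y-\beta_0^\top x)}{\rho(y-\beta_1^\top x)},\qquad \omega(B)=P_0(\ell>B).
\]
We say that the groups \emph{overlap} if $\omega(B)\le d^{-10}$ for some $B=d^{o(1)}$. Since $|\delta^\top x|=O(\sqrt{\log d})$ with probability $1-d^{-10}$, this holds when $\log\rho$ is $O(1)$-Lipschitz, as for Laplace or logistic noise. It also holds for Gaussian noise of variance $d^{-o(1)}$ mixed with a fraction $d^{-o(1)}$ of standard Laplace outliers. Purely Gaussian noise is treated after Corollary~\ref{cor}.

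\paragraph{Conventions.} Assumption~\ref{a1} is in force throughout, and $d$ is large. Constants $c,C>0$ depend only on $\kappa$, and $L$ denotes a factor $(\log d)^C$. They may change from line to line. A hypothesis involving $L$ is understood with $C$ sufficiently large. ``With high probability'' (w.h.p.) means with probability $1-O(d^{-4})$.

\subsection{Two-layer ReLU networks}

The network receives $x$ and the minority indicator $s=1-g$. With $\sigma(t)=\max\{t,0\}$, it computes
\[
f_\Theta(x,s)=\sum_{j=1}^N a_j\,\sigma(w_j^\top x+u_js+b_j),\qquad
\Omega(\Theta)=\frac12\sum_{j=1}^N\big(a_j^2+\|w_j\|^2+u_j^2+b_j^2\big).
\]
We write $W$ for the matrix with rows $w_j^\top$. The network is \emph{blind} if $u=0$, and \emph{balanced} if $|a_j|=\|(w_j,u_j,b_j)\|$ for all $j$. Rescaling neurons to make a network balanced preserves $f_\Theta$ and lowers $\Omega$ to $\sum_j|a_j|\,\|(w_j,u_j,b_j)\|$. The risk in group $g$ is
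\[
R_g=\E_x\big[\{f_\Theta(x,1-g)-\beta_g^\top x\}^2\big].
\]
By the triangle inequality, any predictor that ignores $s$ has
\begin{equation}\label{eq:blind}
\sqrt{R_0}+\sqrt{R_1}\ge F ,
\end{equation}
and this is the exact trade-off for such predictors when $\delta\perp\beta_1$.

\subsection{Training of the network}

\subsubsection{Empirical risk minimization (ERM)}

All parameters are trained. For weight decay $\lambda>0$, ERM returns any global minimizer, among networks of width $N$, of
\begin{equation}\label{eq:J}
J(\Theta)=\Omega(\Theta)+\frac1{2\lambda}\sum_{i=1}^n\{y_i-f_\Theta(x_i,s_i)\}^2 .
\end{equation}
For $\lambda=0$ we set $J=\Omega$ on interpolating networks and $J=\infty$ elsewhere, which gives the minimum norm interpolant. Minimizers are balanced. Note that the problem at $\lambda=0$ is unchanged if the samples are given arbitrary positive weights.

\subsubsection{Majority group subsampling}

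Subsampling removes randomly chosen majority samples until they no longer outnumber the minority samples. It then minimizes \eqref{eq:J} on the samples that remain.

\section{Trained ReLU regression model}

We begin with a guarantee, which gets weaker as the width grows.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $N\ge4$ and $\lambda\ge L\min\{Nd,\sqrt{nd}\}$. Then w.h.p.\ every ERM solution satisfies $R_g\le L\lambda/n_g$ for $g=0,1$.
\end{theorem}

The four lemmas below show that this deterioration is real. The first gives the cost of memorization.

\begin{lemma}[Total cost of memorization]\label{lem:mem}
Let $x_1,\dots,x_m$ be i.i.d.\ $\mathcal N(0,\Sigma)$, with $d\le m\le4d^3$. W.h.p., every $r\in\R^m$ is interpolated by a blind network of width at most $Lm/d$ with $\Omega\le L\|r\|/\sqrt d$.
\end{lemma}

Memorizing the minority with separate neurons would thus cost about $\sqrt{n_0/d}$, which is large. The next lemma shows that it is much cheaper to memorize it together with the majority. Let $V_1$ be the optimal value of \eqref{eq:J} on the majority samples alone, over networks of all widths. For $B\ge1$ define
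\begin{equation}\label{eq:h}
h=\sqrt B\,\frac{n_0}{\sqrt{nd}}+\sqrt{\frac{\omega(B)\,n_0}{d}}+\mathbf 1\{N\le n\}\,\frac{n}{d\sqrt N}.
\end{equation}
For overlapping groups and large $N$, we can take $h=d^{o(1)}n_0/\sqrt{nd}$.

\begin{lemma}[Marginal cost of the minority]\label{lem:marg}
Let $\lambda\ge0$, $N\ge Ln/d$ and $\xi\in(0,1)$. With probability at least $1-\xi-O(d^{-4})$, some blind network of width $N$ has $J\le V_1+Lh/\xi$.
\end{lemma}

Any ERM solution is therefore nearly optimal for the majority alone. It remains to show that such a network cannot represent the drift. This needs an argument, because the neurons that fit the majority's noise carry a large total weight and might be reused at little cost. The relevant direction is $v=\Sigma\delta_\perp/\|\Sigma\delta_\perp\|$. We consider two cases, each of which defines a pair $(K,\nu)$.

\begin{assumption}\label{a2}
One of the following holds.
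\begin{itemize}
\item[(S)] \emph{Spread spectrum.} For some $K\geq1$ and every interval $I$, the spectral projection $\Pi_I$ of $\Sigma$ satisfies $\|\Pi_I\delta_\perp\|^2\le K(|I|+1/d)\|\delta_\perp\|^2$. In this case $\nu=\sqrt{n/d^3}$.
\item[(I)] \emph{Isotropic covariates.} $\Sigma=I_d$. In this case $K=\sqrt{n/d}$ and $\nu=1/\sqrt d$.
\end{itemize}
\end{assumption}

For example, let the eigenvalues of $\Sigma$ be evenly spaced in $[1,1+\gamma]$, where $\gamma\le1$, and let $\delta_\perp$ have a uniformly random direction. Then (S) holds w.h.p.\ with $K=O(\gamma^{-1}\log d)$. So $K=d^{o(1)}$ is possible even when $\|\Sigma-I\|\to0$.

\begin{lemma}[Cost of alignment]\label{lem:align}
Let Assumption~\ref{a2} hold, $\lambda\ge0$ and $\xi\in(0,1)$. With probability at least $1-\xi-O(d^{-4})$, every network satisfies
\[
\|u\|^2\le2H,\qquad \|Wv\|^2\le LK(H+\nu/\xi),\qquad\text{where } H=J(\Theta)-V_1 .
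\]
\end{lemma}

\begin{lemma}[Learning the drift requires alignment]\label{lem:inter}
Every balanced network satisfies
\[
\sqrt{R_0}+\sqrt{R_1}\ge F-C\|u\|\,\|Wv\|.
\]
\end{lemma}

Together the lemmas give our main result.

\begin{theorem}[Lower bound]\label{thm:main}
Let Assumption~\ref{a2} hold. Fix any $\lambda\ge0$, $N\ge Ln/d$, $B\ge1$ and $\xi\in(0,1)$.
\begin{enumerate}
\item[(a)] With probability at least $1-\xi-O(d^{-4})$, every ERM solution satisfies
\begin{equation}\label{eq:main}
\sqrt{R_0}+\sqrt{R_1}\ \ge\ F-\frac L\xi\sqrt{Kh(h+\nu)},
\end{equation}
with $h$ given by \eqref{eq:h}.
\item[(b)] Suppose that $\omega(B)\le d^{-10}$ and that the sample size is drawn uniformly from $\{n,\dots,2n-1\}$. Then the same conclusion holds with $h=Bn_0/\sqrt{nd}$, the probability now including this draw.
\end{enumerate}
\end{theorem}

All proofs are in the appendices. Comparing \eqref{eq:main} with \eqref{eq:blind}, we see that when the error term is small, the wide network faces the same bound as if it had never been given the group label.

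\begin{corollary}[Square-root law]\label{cor}
Suppose that the groups overlap and that (S) holds with $K=d^{o(1)}$. Fix $\eta>0$, and call a network wide if $N>n$ or $N\ge d^\eta(n/d)^2$.
\begin{enumerate}
\item If $n_0\ge d^{1+\eta}$, then for $N=4$ and a suitable $\lambda$, both risks are $o_P(1)$.
\item If $n_0\ge d^{\eta}\sqrt{nd}$, then for every $N\geq4$ and a suitable $\lambda$, both risks are $o_P(1)$.
\item If $n_0\le d^{-\eta}\sqrt{nd}$, then for wide networks and every sequence $\lambda\ge0$,
\[
\max\{R_0,R_1\}\ge F^2/4-o_P(1).
\]
If in addition the average risk $\pi R_1+(1-\pi)R_0$ is $o_P(1)$, then $R_0\ge F^2-o_P(1)$.
\end{enumerate}
If $\Sigma=I$ replaces (S), parts 1 and 2 are unchanged, and part 3 holds with $n^{1/4}d^{3/4}$ in place of $\sqrt{nd}$ and $(n/d)^{5/2}$ in place of $(n/d)^2$.
\end{corollary}

\begin{proof}
Parts 1 and 2 follow from Theorem~\ref{thm:upper}. In part 3, both cases have $\sqrt K h\le d^{-c'}$ for some $c'>0$ depending on $\eta$, and $\sqrt K\nu\le d^{o(1)}$ because $n\le d^3$. Apply Theorem~\ref{thm:main}(a) with $\xi=1/\log d$.
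\end{proof}

\paragraph{Trend in the width.} Take $n=d^2$ and $n_0=d^{6/5}$, which falls under both the spread and the isotropic case. With four neurons and $\lambda=4Ld$, the minority risk is at most $d^{-1/5+o(1)}$. A wide network has worst-group risk at least $F^2/4-o_P(1)$, at that $\lambda$ and at any other. With $\lambda=L\sqrt{nd}$ its average risk tends to zero, so average performance gives no warning. By Theorem~\ref{thm:main}(b), for most sample sizes the failure is already present at $N=Ln/d$.

\paragraph{Trend in the majority size.} Keep $n_0=d^{6/5}$ and the wide network. Both groups are learned when $n=2n_0$, but not when $n=d^2$. Collecting more majority data is harmful even though $\lambda$ is retuned and every sample carries its group label.

\paragraph{Gaussian noise.} Let $\varepsilon\sim\mathcal N(0,\tau^2)$, hold $\delta^\top\Sigma\delta/\tau^2$ fixed, and choose $a>0$ with $a(a+1)\delta^\top\Sigma\delta<\tau^2$. Then
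\[
\E_{P_0}\ell^a=\E\exp\{a(a+1)(\delta^\top x)^2/(2\tau^2)\}=O(1),
\]
so $\omega(B)=O(B^{-a})$. For $N>n$, the choice $B=(n/n_0)^{1/(1+a)}$ gives $h^2=O\big((n_0/d)(n_0/n)^{a/(1+a)}\big)$. Under (S) with $K=d^{o(1)}$, part 3 of the corollary therefore holds for $n_0\le d^{1-\eta}(n/d)^{a/(1+2a)}$. Wide networks thus need polynomially more minority data at every fixed signal-to-noise ratio. Under (I) the exponent of $n/d$ is $(a-1)/(2+4a)$, which can be made positive when $\|\delta\|^2<\tau^2/2$.

\subsection{Risk of majority group subsampling}

\begin{theorem}\label{thm:sub}
Each of the following holds w.h.p.\ for every subsampling solution.
\begin{enumerate}
\item[(a)] If $N\ge4$ and $\lambda\ge L\sqrt{n_0d}$, then $\max\{R_0,R_1\}\le L\lambda/n_0$.
\item[(b)] If $N\ge Ln_0/d$ and $\lambda=0$, then $\max\{R_0,R_1\}\le L(\tau^2+d/n_0)$.
\end{enumerate}
\end{theorem}

By part (a), $d^{1+\eta}$ minority samples again suffice at every width.

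\paragraph{Reweighting vs subsampling.} Let the noise law be $(1-q)\mathcal N(0,q)+q\,\mathrm{Laplace}(1)$ with $q=e^{-\sqrt{\log d}}$. The groups overlap, and $L\tau^2\to0$. Suppose that $n_0$ satisfies the conditions of parts 1 and 3 of Corollary~\ref{cor}. Then the wide minimum norm interpolant of the subsample has vanishing risk in both groups. The interpolant of the full sample has worst-group risk at least $F^2/4-o_P(1)$ under every reweighting. This is the ordering observed in \cite{sagawa}, here proved for networks that learn their features.

\section{Related work}

\paragraph{Model size and minority groups.} The closest works are \cite{maity}, whose two-group model we adapt, and \cite{sagawa}. The idea that a minimum norm learner may prefer to memorize a small group comes from \cite{sagawa}. There it is proved for a linear classifier with a spurious feature and many noise features. Our model has no spurious feature, and the majority does harm by lowering the price of memorization. Sharp group-wise asymptotics are known for linear models and linear random features \cite{kini,subramonian,moisescu}. For trained networks, \cite{li} studies the effect of the minority fraction, and \cite{labonte} studies how SGD learns a spurious feature. Huang et al.\ \cite{huang} explain how greater capacity can help with rare tasks. In our problem capacity is never scarce. We know of no earlier proof that widening a trained ReLU network raises the minority's sample complexity at every level of regularization.

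\paragraph{Reweighting and subsampling.} Importance weights lose their effect as deep networks fit the data \cite{byrd}, while subsampling remains a strong baseline \cite{idrissi}. For linear classifiers, \cite{chaudhuri} explains the benefit of subsampling by the tails of the covariate distribution. Our groups have identical covariate laws. A related failure of a single norm penalty under unequal sampling is known in matrix completion \cite{salakhutdinov}.

\paragraph{Tools.} The convex view of weight decay is standard \cite{neyshabur,bach}. Lemma~\ref{lem:mem} builds on Bubeck, Eldan, Lee and Mikulincer \cite{bubeck}, who obtain this norm for approximate memorization of bounded labels. We use their plan of boosting a polynomial neuron, and their ReLU form of Baum's construction \cite{baum}. We need exact interpolation of arbitrary labels, so we give a full proof. Lemma~\ref{lem:align} uses the fact that a weak spike barely moves a spectrum \cite{bbp}, and a standard second moment computation for spiked covariances \cite{perry}.

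\section{Summary and discussion}

For trained two-layer ReLU networks, the number of samples that a minority needs can grow with both the width and the size of the majority. This does not contradict \cite{maity}, where the first layer is frozen and the groups cannot be told apart. It shows that being able to tell them apart does not make a wide network fit them separately.

\paragraph{What remains open?} For exactly isotropic covariates, our bounds place the threshold between $n^{1/4}d^{3/4}$ and $\sqrt{nd}$. There is also a gap for purely Gaussian noise. We do not treat widths between $n_0/d$ and $n/d$, and our logarithmic factors rule out conclusions when $n/d$ is bounded.

\paragraph{Role of the assumptions.} The theorems concern global minimizers, and make no claim about the path of gradient descent. The weight decay is arbitrary but nonrandom. A union bound extends Corollary~\ref{cor} to any data-driven choice among $d^{o(1)}$ values. The indicator $s$ has the scale of a single covariate, and rescaling it would change the costs. The eigenvector condition on $\beta_1$ is automatic when $\Sigma=I$.

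\paragraph{Consequences for practice.} In our model, supplying the group label and tuning the weight decay do not protect a small group. Limiting the width or subsampling the majority does.

\appendix

\section{Memorization: proof of Lemma~\ref{lem:mem}}

Let $X$ have rows $x_i^\top$, let $\Gamma=XX^\top/d$, and let $k=\lfloor c_1d/\log d\rfloor$ with $c_1$ small. Standard Gaussian bounds show that w.h.p.:
\begin{itemize}
\item[(E1)] $c\le\Gamma_{ii}\le C$, $|\Gamma_{ij}|\le C\sqrt{\log d/d}$ for $i\ne j$, and $\|X\|\le C\sqrt m$.
\item[(E2)] For every set $I$ of at most $k$ rows, the $|I|$ singular values of $X_I$ lie in $[c_2\sqrt d,C_2\sqrt d]$.
\end{itemize}
For (E2), each set fails with probability at most $e^{-cd}$, and there are at most $m^k$ sets.

Call $\sigma(w^\top x+b)$ a \emph{unit neuron} if $\|w\|^2+b^2\le1$. By (E1), its vector of outputs on the sample has squared norm at most $Cm$. For $\alpha\in\R^m$ define
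\[
\|\alpha\|_*=\sup_{\|w\|^2+b^2\le1}\Big|\sum_i\alpha_i\sigma(w^\top x_i+b)\Big| .
\]
We first prove that, on (E1) and (E2),
\begin{equation}\label{eq:dual}
\|\alpha\|_*\ge\sqrt d\,\|\alpha\|/L\qquad\text{for all }\alpha\in\R^m .
\end{equation}
Take $\|\alpha\|=1$. Set $b_0=2C_2\sqrt{d/k}$ and $M=8b_0/c_2$. Both are at most $L$. Let $T=\{i:|\alpha_i|>M/\sqrt d\}$, and write $\alpha=\alpha_T+\alpha'$ with $\alpha'$ supported off $T$. Then $|T|\le d/M^2\le k$ and $\|\alpha_T\|_1\le\sqrt d/M$.

\paragraph{Case 1: $\|\alpha'\|\le c_2/(8C_2)$.} Let $w=X^\top\alpha_T/\|X^\top\alpha_T\|$ and $\psi(t)=\sigma(t-b_0)-\sigma(-t-b_0)$. By (E2), fewer than $k$ indices have $|w^\top x_i|>b_0$. Applying (E2) to these indices gives $\sum_i\psi(w^\top x_i)^2\le C_2^2d$. Since $|\psi(t)-t|\le b_0$ and $\|\alpha_T\|\ge7/8$,
\[
\sum_i\alpha_i\psi(w^\top x_i)\ge\|X^\top\alpha_T\|-b_0\|\alpha_T\|_1-C_2\sqrt d\,\|\alpha'\|\ge\tfrac58c_2\sqrt d .
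\]
The left side is at most $2\sqrt{1+b_0^2}\,\|\alpha\|_*$, which proves \eqref{eq:dual}.

\paragraph{Case 2: $\|\alpha'\|>c_2/(8C_2)$.} Draw $\zeta_1,\dots,\zeta_7$ independently from $\mathcal N(0,I/d)$, and set
\[
\phi(x)=\prod_{l=1}^7\zeta_l^\top x,\qquad \zeta_0=\frac1{\sqrt d}\sum_i\alpha_i'\phi(x_i)x_i,\qquad Y=\sum_j\alpha_j\prod_{l=0}^7\zeta_l^\top x_j .
\]
We have $\E\phi(x_i)\phi(x_j)=\Gamma_{ij}^7$. The off-diagonal parts of the entrywise powers $\Gamma^{\circ7}$ and $\Gamma^{\circ8}$ have operator norm at most $m(C\log d/d)^{7/2}=o(1)$. Hence
\begin{gather*}
\E Y=\sqrt d\,\alpha^\top\Gamma^{\circ8}\alpha'\ge c\sqrt d,\qquad \E\|\zeta_0\|^2=\alpha'^\top\Gamma^{\circ8}\alpha'\le C,\\
\E(\zeta_0^\top x_j)^2\le Cd\sum_i\alpha_i'^2\Gamma_{ij}^2\le C(M^2+\log d).
\end{gather*}
All these variables are Gaussian polynomials of bounded degree. By hypercontractivity, $\E Y^2\le Lm$, and with probability at least $1-d^{-10}$ we have $\|\zeta_l\|\le L$ and $|\zeta_l^\top x_j|\le L$ for all $l\in\{0,\dots,7\}$ and all $j$. By Cauchy--Schwarz, the complementary event contributes $o(1)$ to $\E Y$. So some realization satisfies these bounds and has $Y\ge c\sqrt d$.

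For independent uniform signs $e_l$, the polarization identity reads $8!\prod_lt_l=\E[(\prod_le_l)(\sum_le_lt_l)^8]$. It yields a vector $w=\sum_le_l\zeta_l$ with $|\sum_j\alpha_j(w^\top x_j)^8|\ge c\sqrt d$. Both $\|w\|$ and all $|w^\top x_j|$ are bounded by some $D\le L$. For $|t|\le D$,
\[
t^8=\int_0^D56\,b^6\{\sigma(t-b)+\sigma(-t-b)\}\,db .
\]
Therefore $c\sqrt d\le L\|\alpha\|_*$, which proves \eqref{eq:dual}.

\paragraph{Approximate interpolation.} Write \eqref{eq:dual} as $\|\alpha\|_*\ge\mu\|\alpha\|$, with $\mu=\sqrt d/L$. Start from the residual $r'=r$. At each step choose a unit neuron attaining $\|r'\|_*$, and add it with output weight $\pm\mu\|r'\|/(Cm)$, taking the sign of its correlation with $r'$. This multiplies $\|r'\|^2$ by at most $1-\mu^2/(Cm)$. The absolute output weights therefore sum to at most $2\|r\|/\mu$. After $Lm/d$ steps, $\|r'\|\le d^{-20}\|r\|$.

\paragraph{Exact interpolation.} Split the sample into $\lceil m/k\rceil$ fixed blocks of size at most $k$. For each block $I$, choose a unit vector $w_I$ that depends only on $X_I$ and satisfies $X_Iw_I=0$. Let $\vartheta=d^{-11}$. For $j\notin I$, the variable $w_I^\top x_j$ has bounded density. So w.h.p.\ $|w_I^\top x_j|\ge2\vartheta$ for all $I$ and all $j\notin I$.

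Assume $r'\neq0$. By (E2) there is $p$ with $X_Ip=r'_I$ and $\|p\|\le C\|r'\|/\sqrt d$. Taking $t=c\vartheta/\|r'\|$ ensures that $t|p^\top x_j|\le\vartheta$ for all $j$. The four-neuron network
\[
\frac1t\sum_{e=\pm1}e\Big\{\sigma\big((w_I+tp)^\top x+e\vartheta\big)-\sigma\big(w_I^\top x+e\vartheta\big)\Big\}
\]
then equals $r_i'$ at $x_i$ for $i\in I$, and vanishes at all other samples. After balancing, these networks have total cost $\Omega\le Cmd^{11}\|r'\|\le\|r\|/\sqrt d$. They use $4\lceil m/k\rceil\le Lm/d$ neurons. \qed

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:sub}}

Here and in Appendix~\ref{app:main} we use the following without comment. W.h.p.\ each group size lies between $2/3$ and $2$ times its mean, and for all $i,g$ we have $\|x_i\|\le C\sqrt d$, $|\varepsilon_i|\le C\log d$ and $|\beta_g^\top x_i|\le C\sqrt{\log d}$.

\begin{lemma}\label{lem:gen}
Fix $g$ and $A\ge1$, and let $x_1,\dots,x_m$ be as in Lemma~\ref{lem:mem}. W.h.p., every network with $\Omega\le A$ satisfies
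\[
R_g\le\frac Cm\sum_{i=1}^m\{f_\Theta(x_i,1-g)-\beta_g^\top x_i\}^2+\frac{LA^2d}m .
\]
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem 1]{sst}. Suppose that a class of functions $e$ has $e^2\le b$ and worst-case Rademacher complexity $\mathfrak R_m$. Then with probability $1-\xi$, every member satisfies
\[
\E e^2\le\frac2m\sum_ie(x_i)^2+C\Big(\mathfrak R_m^2\log^3m+\frac{b\log(1/\xi)}m\Big).
\]
The function $e(x)=f_\Theta(x,1-g)-\beta_g^\top x$ is a combination of unit neurons with total absolute weight at most $CA$. On the ball $\|x\|^2\le2\kappa d$ we thus have $b\le CA^2d$, and the contraction inequality gives $\mathfrak R_m\le CA\sqrt{d/m}$. Apply the result to the law of $x$ conditioned on this ball. The complement has probability at most $e^{-cd}$. It contains no sample w.h.p., and contributes at most $CA^2de^{-cd/2}$ to $R_g$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.} Take $b_*=C\sqrt{\log d}\ge\max_i|\delta^\top x_i|$. The network $\Theta^*$ given by
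\[
\sigma(\beta_1^\top x)-\sigma(-\beta_1^\top x)+\sigma(\delta^\top x+b_*s-b_*)-\sigma(-\delta^\top x+b_*s-b_*)
\]
outputs $\beta_{g_i}^\top x_i$ at every sample, and has cost $\Omega^*\le L$. Let $\widehat\Omega$ be the cost of an ERM solution, and let $e\in\R^n$ be its output vector minus that of $\Theta^*$. Optimality gives
\begin{equation}\label{eq:basic}
\tfrac12\|e\|^2+\lambda\widehat\Omega\le\langle\varepsilon,e\rangle+\lambda\Omega^* .
\end{equation}
Condition on everything except the signs of the $\varepsilon_i$, which are independent and uniform.

Suppose first that $\sqrt{nd}\le Nd$. The contraction and bounded differences inequalities show that w.h.p.
\[
\sup_{\|(w,u,b)\|\le1}\Big|\sum_i\varepsilon_i\sigma(w^\top x_i+us_i+b)\Big|\le L\sqrt{nd}\le\lambda/2 .
\]
Hence $\langle\varepsilon,e\rangle\le\lambda(\widehat\Omega+\Omega^*)/2$.

Suppose next that $Nd<\sqrt{nd}$. By \eqref{eq:basic}, $\widehat\Omega\le\Omega^*+\|\varepsilon\|^2\le d^4$. On this set of parameters, the map $\Theta\mapsto e$ is $d^C$-Lipschitz. Its image thus has a $d^{-2}$-net of log-cardinality at most $CNd\log d$. Hoeffding's inequality and a union bound give, w.h.p.,
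\[
\langle\varepsilon,e\rangle\le L\sqrt{Nd}\,\|e\|+L\le\|e\|^2/4+\lambda .
\]

In both cases \eqref{eq:basic} yields $\widehat\Omega\le L$ and $\|e\|^2\le L\lambda$. Apply Lemma~\ref{lem:gen} to each group, and use $\lambda\ge d$. \qed

\paragraph{Proof of Theorem~\ref{thm:sub}.} Condition on the group labels and on the retained indices. The retained samples are independent, and w.h.p.\ each group has between $n_0/2$ and $2n_0$ of them. Part (a) follows from the first case of the preceding proof, which used only $N\geq 4$ and the lower bound on $\lambda$.

For (b), Bernstein's inequality applied to the truncated noise gives $\|\varepsilon\|^2\le Cn_0\tau^2+L$ w.h.p. Add to $\Theta^*$ the interpolant of $\varepsilon$ from Lemma~\ref{lem:mem}. The sum interpolates the subsample, so $\widehat\Omega^2\le L(1+n_0\tau^2/d)$. Every interpolant has $e=\varepsilon$. Lemma~\ref{lem:gen} now gives the claim. \qed

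\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove Lemmas~\ref{lem:marg}, \ref{lem:align} and~\ref{lem:inter} in turn, and then combine them. Let $I_0$ and $I_1$ be the index sets of the two groups. Let $V$ be the minimum of $J$ on the full sample over blind networks of all widths. Write $V^N$ and $V_1^N$ for the analogues of $V$ and $V_1$ at width $N$. Since $s=0$ on the majority, $V_1$ and $V_1^N$ are also minima over blind networks.

W.h.p.\ $\|y\|\le L\sqrt n$. So Lemma~\ref{lem:mem} gives a deterministic $\Lambda=L\sqrt{n/d}$ such that, for $N\ge Ln/d$,
\begin{equation}\label{eq:cap}
\max\{V,V_1,V^N,V_1^N\}\le\Lambda\qquad\text{w.h.p.}
\end{equation}

\subsection{Marginal cost: proof of Lemma~\ref{lem:marg}}

Each of the three uses of Markov's inequality below is made with failure probability $\xi/3$.

\paragraph{Removing atypical labels.} For each $i\in I_0$ with $\ell(x_i,y_i)>B$, set $y_i'=\beta_1^\top x_i+\varepsilon_i'$ with fresh noise $\varepsilon_i'$. For all other $i$, set $y_i'=y_i$. Let $V'$ be the analogue of $V$ for the labels $y'$. By Markov's inequality at most $3n_0\omega(B)/\xi$ labels change, and w.h.p.\ each changes by at most $L$. Adding the interpolant of $y-y'$ from Lemma~\ref{lem:mem} to a network converts its residuals for $y'$ into the same residuals for $y$. Therefore
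\begin{equation}\label{eq:step1}
V\le V'+L\sqrt{n_0\omega(B)/(\xi d)} .
\end{equation}

\paragraph{Duality.} The least cost $\Omega$ of a blind network with a given output vector is a norm on $\R^n$. Its unit ball is the convex hull of the signed unit neurons, so its dual norm is $\|\cdot\|_*$. For every $\lambda\ge0$, convex duality gives
\[
V'=\max_{\|\alpha\|_*\le1}\Big\{\langle\alpha,y'\rangle-\frac\lambda2\|\alpha\|^2\Big\}.
\]
Let $\alpha$ be the maximizer of least Euclidean norm. It is a function of the pairs $(x_i,y_i')$ and does not use the group labels. By \eqref{eq:dual}, $\|\alpha\|\le L/\sqrt d$.

Let $f_1$ be a blind network attaining $V_1$, chosen as a function of the majority samples. Put $r_i=y_i'-f_1(x_i)$ for all $i\le n$. We have $\Omega(f_1)\ge\sum_{i\le n}\alpha_if_1(x_i)$. For $i\in I_1$, the loss term $r_i^2/(2\lambda)$ is at least $\alpha_ir_i-\lambda\alpha_i^2/2$, and when $\lambda=0$ both are zero. Summing these inequalities gives $V_1\ge V'-\sum_{i\in I_0}\alpha_ir_i$. Thus
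\begin{equation}\label{eq:step2}
V'-V_1\le\|\alpha_{I_0}\|\,\|r_{I_0}\| .
\end{equation}

\paragraph{The minority carries little dual weight.} In the minority group, the law of $(x,y')$ has density at most $B+1\le2B$ with respect to $P_1$. By Bayes' rule,
\[
\Pr\big(g_i=0\mid (x_j,y'_j)_{j\le n}\big)\le 2B(1-\pi)/\pi\le4Bn_0/n .
\]
The conditional mean of $\|\alpha_{I_0}\|^2$ is therefore at most $4B(n_0/n)\|\alpha\|^2$. Markov's inequality gives $\|\alpha_{I_0}\|^2\le LBn_0/(\xi nd)$.

\paragraph{The residuals are moderate.} Comparison with the zero network shows that $\|r_{I_1}\|\le\|y_{I_1}\|\le L\sqrt n$. Also $\Omega(f_1)\le\Lambda$. Lemma~\ref{lem:gen} thus gives $R_1(f_1)\le L$ w.h.p. Given the group labels and the majority samples, the minority samples are fresh. So the conditional mean of $\|r_{I_0}\|^2$ is at most $C|I_0|(1+R_1(f_1))$, and Markov's inequality gives $\|r_{I_0}\|^2\le Ln_0/\xi$. With \eqref{eq:step1} and \eqref{eq:step2}, we obtain
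\[
V-V_1\le\frac L\xi\Big(\sqrt B\,\frac{n_0}{\sqrt{nd}}+\sqrt{\frac{\omega(B)n_0}d}\Big).
\]

\paragraph{Finite width.} By Carath\'eodory's theorem, $V$ is attained with at most $n+1$ neurons. This settles the case $N>n$. Otherwise we use Maurey's sampling argument. Write an optimal network as a combination of unit neurons with total absolute weight $A\le\Lambda$. Draw $\lfloor N/2\rfloor$ of them independently, with probabilities proportional to their absolute weights. Give each its original sign and the weight $A/\lfloor N/2\rfloor$. The new network has cost $A$, and its output vector has expected squared error at most $Cn\Lambda^2/N$. Fix a draw that achieves this bound, and correct the error exactly by Lemma~\ref{lem:mem}, using at most $N/2$ further neurons. This gives
\[
V^N\le V+L\Lambda\sqrt{n/(Nd)}\le V+Ln/(d\sqrt N),
\]
and completes the proof. \qed

\subsection{Alignment: proof of Lemma~\ref{lem:align}}

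The idea is to stretch the majority's covariates along $v$. A network aligned with $v$ gains from the stretch, whereas the optimal value hardly changes.

Condition on the group labels, so that $m=|I_1|\in[n/3,n]$. Identify $\beta_1^\perp$ with $\R^{d-1}$, and note that it contains $v$. Let $Z\in\R^{m\times(d-1)}$ hold the projections of the majority covariates on $\beta_1^\perp$, and let $\Sigma_\perp$ be their covariance. Since $\beta_1$ is an eigenvector of $\Sigma$, the matrix $Z$ is independent of $(\beta_1^\top x_i,y_i)_{i\in I_1}$. Hold the latter fixed and regard $V_1$ as a function of $Z$. For invertible $M$, applying $M^{-1}$ to the $\beta_1^\perp$ components of the $w_j$ shows that
\begin{equation}\label{eq:mono}
V_1(ZM)\le\max\{1,\|M^{-1}\|^2\}\,V_1(Z).
\end{equation}
In particular, $V_1(ZO)=V_1(Z)$ for orthogonal $O$.

Let $A=(I+tvv^\top)^{1/2}$ with $0\le t\le1/2$. Given any network, delete $u$, drop the minority's loss terms, and apply $A^{-1}$ to the $w_j$. Its outputs on the stretched majority data equal the original ones. Since $\|A^{-1}w\|^2=\|w\|^2-\frac t{1+t}(v^\top w)^2$,
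\[
V_1(ZA)\le J(\Theta)-\tfrac12\|u\|^2-\tfrac t3\|Wv\|^2 .
\]
The choice $t=0$ gives $\|u\|^2\le2H$. For $t>0$ we get
\[
\|Wv\|^2\le\frac3t(H+\Delta),\qquad\Delta=V_1(Z)-V_1(ZA)\ge0 .
\]
It remains to find $t\ge1/(LK)$ for which $\Delta\le L\nu/\xi$ with the stated probability.

Write $Z=UQ$, where $U$ is independent of the square matrix $Q$, and $UO$ has the law of $U$ for every orthogonal $O$. In case (S), take $U$ standard Gaussian and $Q=\Sigma_\perp^{1/2}$. In case (I), take the polar decomposition, with $Q=(Z^\top Z)^{1/2}$. We show below that for a suitable $t\geq 1/(LK)$, w.h.p.\ the ordered singular values satisfy
\begin{equation}\label{eq:sv}
s_k(QA)\le(1+\epsilon)s_k(Q)\quad\text{for all }k,\qquad\epsilon=L\nu\sqrt{d/n}=o(1).
\end{equation}

Condition on a $Q$ satisfying \eqref{eq:sv}. Let $S$ and $S'$ be the diagonal matrices of singular values of $Q$ and $QA$. By the invariance of $U$ and of $V_1$, the variable $V_1(Z)$ has the law of $V_1(US)$, and $V_1(ZA)$ has the law of $V_1(US')$. By \eqref{eq:mono}, $V_1(US)\le(1+\epsilon)^2V_1(US')$. Truncating at $\Lambda$ and averaging over $Q$ gives
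\[
\E\big[V_1(Z)\wedge\Lambda-V_1(ZA)\wedge\Lambda\big]\le\big(3\epsilon+O(d^{-4})\big)\Lambda\le L\nu .
\]
The variable in brackets is nonnegative, and it equals $\Delta$ on the event \eqref{eq:cap}. Markov's inequality gives the required bound on $\Delta$.

\paragraph{Proof of \eqref{eq:sv} in case (S).} The squared singular values of $QA$ are the eigenvalues of $\Sigma_\perp+tqq^\top$, where $q=\Sigma_\perp^{1/2}v$. The vector $q$ is proportional to $\Sigma^{3/2}\delta_\perp$, so $\|\Pi_Iq\|^2\le CK(|I|+1/d)$. Work in an eigenbasis of $\Sigma_\perp$, with eigenvalues $\mu_1\le\mu_2\le\cdots$. Grouping the eigenvalues into intervals of length $1/d$ gives, for every $k$,
\[
\sum_{j\le k}\frac{q_j^2}{\mu_k+1/d-\mu_j}\le\sum_{l=1}^{\lceil\kappa d\rceil}\frac{CK/d}{l/d}\le CK\log d .
\]
Let $t$ be the reciprocal of the right side. For $z$ in the span of the first $k$ eigenvectors, Cauchy--Schwarz gives $t(q^\top z)^2\le\sum_{j\le k}(\mu_k+1/d-\mu_j)z_j^2$. That is,
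\[
z^\top(\Sigma_\perp+tqq^\top)z\le(\mu_k+1/d)\|z\|^2 .
\]
By the Courant--Fischer theorem, the $k$th eigenvalue increases by at most $1/d$. This proves \eqref{eq:sv}, since $\nu\sqrt{d/n}=1/d$.

\paragraph{Proof of \eqref{eq:sv} in case (I).} Here $Q$ and $QA$ have the singular values of $Z$ and $ZA$. Take $t=\sqrt{(d-1)/(4n)}$. By Gaussian concentration, with probability $1-d^{-10}$ every $s_k(Z)$ is within $C\sqrt{\log d}$ of its mean. These means are at least $\sqrt m-\sqrt d\ge c\sqrt n$.

The law of the singular values of $ZA$ does not depend on $v$, so we may compute it with $v$ uniform on the unit sphere. The likelihood ratio of $ZA$ with respect to $Z$ then has second moment
\[
\E_{v,v'}\big(1-t^2\langle v,v'\rangle^2\big)^{-m/2}\le\E\exp\big(mt^2\langle v,v'\rangle^2\big)\le\E e^{G^2/4}=\sqrt2 .
\]
Here $v'$ is an independent copy of $v$ and $G\sim\mathcal N(0,1)$. The second inequality holds because the even moments of $\sqrt{d-1}\langle v,v'\rangle$ are at most those of $G$. By Cauchy--Schwarz, with probability $1-2d^{-5}$ every $s_k(ZA)$ is also within $C\sqrt{\log d}$ of $\E s_k(Z)$. This proves \eqref{eq:sv}, since $\nu\sqrt{d/n}=1/\sqrt n$. \qed

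\medskip
No step of this proof changes the width. So the lemma also holds for networks of a given width $N\ge Ln/d$, with $V_1^N$ in place of $V_1$.

\subsection{From alignment to risk: proof of Lemma~\ref{lem:inter}}

Let $D(x)=f_\Theta(x,1)-f_\Theta(x,0)$. The triangle inequality gives $\sqrt{R_0}+\sqrt{R_1}\ge\|D-\delta^\top x\|_{L^2}$. We test this difference against $\delta_\perp^\top x$, whose norm is $F$. We have $\E[(\delta^\top x)(\delta_\perp^\top x)]=F^2$. Gaussian integration by parts gives $\E[D(x)\,\delta_\perp^\top x]=\|\Sigma\delta_\perp\|\,\E\partial_vD$. Since $\|\Sigma\delta_\perp\|\le\sqrt\kappa F$,
\[
\sqrt{R_0}+\sqrt{R_1}\ge F-\sqrt\kappa\,|\E\partial_vD| .
\]
Let $\Phi$ be the standard normal distribution function and $\varsigma_j^2=w_j^\top\Sigma w_j$. Then
\[
\E\partial_vD=\sum_{j:\,w_j\ne0}(w_j^\top v)\,a_j\Big\{\Phi\Big(\frac{b_j+u_j}{\varsigma_j}\Big)-\Phi\Big(\frac{b_j}{\varsigma_j}\Big)\Big\}.
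\]
We claim that $|a_j\{\cdots\}|\le C|u_j|$. This is clear if $|u_j|\ge|a_j|/4$. Otherwise, by balancedness, every $b$ between $b_j$ and $b_j+u_j$ satisfies $\|(w_j,b)\|\ge|a_j|-2|u_j|\ge|a_j|/2$. The derivative of $b\mapsto\Phi(b/\varsigma_j)$ is at most $C/\|(w_j,b)\|$, so the claim follows from the mean value theorem. Cauchy--Schwarz now gives $|\E\partial_vD|\le C\|u\|\,\|Wv\|$. \qed

\subsection{Conclusion of the proof}

\paragraph{Part (a).} Apply Lemmas~\ref{lem:marg} and~\ref{lem:align} with $\xi/2$. Every ERM solution has $H\le Lh/\xi$. Hence $\|u\|^2\le Lh/\xi$ and $\|Wv\|^2\le LK(h+\nu)/\xi$. Lemma~\ref{lem:inter} gives \eqref{eq:main}.

\paragraph{Part (b).} Let $n'$ be the random sample size. Replacing $n$ by $n'$ in the preceding arguments changes only constants. Every ERM solution has $J\le V^N$, and $V^N\ge V_1^N$. By Markov's inequality, \eqref{eq:cap}, the width-$N$ form of Lemma~\ref{lem:align}, and Lemma~\ref{lem:inter}, it suffices to prove
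\begin{equation}\label{eq:avg}
\E\big[V^N\wedge\Lambda-V_1^N\wedge\Lambda\big]\le CBp\Lambda,\qquad p=1-\pi,
\end{equation}
because $Bp\Lambda\le Lh$. The bound is trivial if $Bp>1/40$. Otherwise put $k=\lceil20Bpn\rceil\le n$.

Let $\Psi(m)$ be the mean of the optimal blind width-$N$ value, truncated at $\Lambda$, on $m$ i.i.d.\ samples from $P_1$. Adding samples cannot lower the optimal value. So $\Psi$ is nondecreasing, with values in $[0,\Lambda]$. W.h.p.\ the majority has at least $n'-k$ samples, and hence
\[
\E[V_1^N\wedge\Lambda\mid n']\ge\Psi(n'-k)-O(d^{-4})\Lambda .
\]

For the other term we use rejection sampling. Draw from $P_1$, and accept each draw with probability $(\pi+p\,\ell\,\mathbf 1\{\ell\le B\})/(1+pB)$. The accepted draws are i.i.d., and their law is within total variation $\omega(B)\le d^{-10}$ of $\pi P_1+pP_0$. Each draw is rejected with probability at most $2pB$. By a Chernoff bound, w.h.p.\ the first $n'+k\le3n$ draws contain at least $n'$ accepted ones. The full sample, without its group labels, can thus be coupled w.h.p.\ to a subset of $n'+k$ majority samples. Therefore
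\[
\E[V^N\wedge\Lambda\mid n']\le\Psi(n'+k)+O(d^{-4})\Lambda .
\]

Finally, telescoping gives
\[
\frac1n\sum_{n'=n}^{2n-1}\{\Psi(n'+k)-\Psi(n'-k)\}\le\frac{2k\Lambda}n\le CBp\Lambda .
\]
Since $p\ge d^{-2}$, the terms $O(d^{-4})\Lambda$ are absorbed. This proves \eqref{eq:avg}. \qed

\end{document}
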